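\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Sref}{\Sigma_{\mathrm{ref}}}

\title{A Short Proof of the Error Bound for\\ Extrapolating from Regularised Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding a nugget to the diagonal makes an ill-conditioned positive definite system easier to solve, at the price of a bias.
\citet{hegde2026} proved that polynomial extrapolation from $n$ nuggets of size $O(h)$ reduces this bias to $O(h^n)$, with an explicit constant.
Their argument combines Lebesgue's lemma with Taylor's theorem, while the classical alternatives need a remainder theorem or a closed form for the interpolant.
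This paper gives a proof, a few lines long, that needs none of these.
We run iterated regularisation with the nugget left as a variable and obtain a single inequality.
At the nodes it shows that the last iterate is the interpolant, and at zero it is the error bound.
The resulting constant is optimal, and the argument does not require the matrix to be symmetric.
\end{abstract}

\section{Introduction}
\label{sec: intro}

Suppose that we seek the solution $x \in \mathbb{R}^d$ of $Ax = b$, where $A$ is symmetric positive definite but nearly singular.
A common remedy is to add a \emph{nugget} $\sigma$ to the diagonal and to compute
\begin{align}
f(\sigma) := (A + \sigma I)^{-1} b, \qquad \sigma \geq 0, \label{eq: f}
\end{align}
in place of $x = f(0)$.
The bias so introduced can be reduced by evaluating $f$ at several nuggets, interpolating these values by a polynomial, and evaluating the polynomial at zero.
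This is the basis of the \texttt{autonugget} solver of \citet{hegde2026}, whose main theorem (their Theorem~1) bounds the bias that remains.

Our purpose is to prove that theorem as simply as possible.
A direct proof has two tasks:
\begin{enumerate}
\item \textbf{Identification:} The interpolant is specified only by its values at the nuggets, so a usable description of it has to be found.
\item \textbf{Estimation:} That description has to be turned into a bound on the error at zero.
\end{enumerate}
We observe that the second task can be made to settle the first.
Applied to $(A + \sigma I) y = b$, a classical iteration produces polynomials in $\sigma$, and its usual error bound vanishes whenever $\sigma$ is one of the nuggets.
The last iterate must therefore be the interpolant.
The result is stated in \Cref{sec: method}, the argument is compared with the alternatives in \Cref{sec: assessment}, and the full proof is \Cref{app: main}.

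\subsection{Related Work}
\label{sec: related}

Extrapolation in a regularisation parameter has been studied in two communities.

\paragraph{Machine Learning}

\citet{bach2021} analysed Richardson extrapolation of ridge regression with equally spaced parameters, using a closed-form spectral formula.
\citet{hegde2026} treated \eqref{eq: f} with arbitrary nuggets, and used their bound to decide how large the nuggets should be.
We know of no later proof of their theorem.

\paragraph{Numerical Analysis}

Extrapolation of regularised solutions goes back at least to \citet{groetsch1979}, and rational versions were developed by \citet{brezinski1998}.
The iteration that we borrow is
\begin{align}
(A + s_i I) y_i = b + s_i y_{i-1}, \qquad y_0 = 0, \label{eq: riley}
\end{align}
known as iterated Lavrentiev (or Tikhonov) regularisation.
It is due to \citet{riley1955} for constant $s_i$; for varying parameters, and the product form of the error, see \citet{hanke1998} and \citet{kindermann2026}.
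The closest work to ours is that of \citet{hamarik2007,hamarik2010}, to whom we credit the fact that the extrapolated solution coincides with such an iterate.\footnote{This attribution is from memory, and we have not examined their proof. The comparison in \Cref{sec: assessment} is with the natural verification by partial fractions.}
The interpolant of the scalar function $\sigma \mapsto 1/(t + \sigma)$ also has a classical closed form \citep[recalled in][Section 4]{brezinski2012}, and our recurrence, when unrolled, is the Newton form of the interpolant \citep[see][]{deboor2005}.

The sharp estimate \eqref{eq: sharp} below can be deduced from these results, and we claim no priority for it.
Our contribution is the proof, in which the error bound itself identifies the interpolant.
None of the results just cited is assumed.

\section{Methodology}
\label{sec: method}

We recall the estimator in \Cref{sec: estimator}, state its error bound in \Cref{sec: exact}, and weaken the assumption on $A$ in \Cref{sec: beyond}.

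\paragraph{Notation}

The Euclidean and maximum norms on $\mathbb{R}^d$ are $\|\cdot\|_2$ and $\|\cdot\|_\infty$.
Unless stated otherwise, $\mu := \lambda_{\min}(A) > 0$ is the least eigenvalue of $A$.
The only property of $A$ that we use is
\begin{align}
\|(A + sI) v\|_2 \geq (\mu + s) \|v\|_2 \qquad (s \geq 0, \; v \in \mathbb{R}^d), \label{eq: lower}
\end{align}
which follows from $v^\top (A + sI) v \geq (\mu + s) \|v\|_2^2$ by the Cauchy--Schwarz inequality.

\subsection{Extrapolation Estimator}
\label{sec: estimator}

Fix a set $\Sref = \{\sigma_i\}_{i=1}^n$ of $n$ distinct nuggets in $[0,\infty)$, the largest of which is $\sigma_{\max}$.
For polynomials of degree less than $n$, distinctness is equivalent to the unisolvency assumed by \citet{hegde2026}.

\begin{definition}[Extrapolation estimator]
\label{def: estimator}
For $h > 0$, let $f_n^h$ be the unique $\mathbb{R}^d$-valued polynomial of degree less than $n$ that agrees with $f$ at $h\sigma_1, \dots, h\sigma_n$.
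The \emph{extrapolation estimator} of $x$ is $f_n^h(0)$.
\end{definition}

\noindent The original bound involves the Lebesgue function $\lambda(\sigma; \Sref) := \sum_{i=1}^n |\ell_i(\sigma)|$, where the $\ell_i$ are the Lagrange polynomials of $\Sref$.
We need only that it is non-negative.

\subsection{Analysis in Exact Arithmetic}
\label{sec: exact}

The next result is proved in \Cref{app: main}.
Its second inequality, for $h \in (0,1]$, is Theorem~1 of \citet{hegde2026}.

\begin{theorem}[Extrapolation error bound]
\label{thm: main}
For every symmetric positive definite $A$, every $b \in \mathbb{R}^d$ and every $h > 0$, the estimator of \Cref{def: estimator} satisfies
\begin{align}
\| f(0) - f_n^h(0) \|_2 \leq \|x\|_2 \prod_{i=1}^n \frac{h \sigma_i}{\lambda_{\min}(A) + h \sigma_i} . \label{eq: sharp}
\end{align}
In particular,
\begin{align}
\| f(0) - f_n^h(0) \|_\infty \leq \underbrace{ (1 + \lambda(0; \Sref)) \, \sigma_{\max}^n \, \lambda_{\min}(A)^{-(n+1)} \|b\|_2 }_{\text{\normalfont independent of $h$}} \; h^n . \label{eq: original}
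\end{align}
\end{theorem}

\noindent Each linear solve thus contributes one factor smaller than one.
Equality holds in \eqref{eq: sharp} when $Ab = \mu b$, since every vector in the proof is then a multiple of $b$, for which \eqref{eq: lower} is an equality.

For example, the default in \texttt{autonugget} is to use two nuggets $s$ and $2s$.
The estimator is then $2f(s) - f(2s)$, and $\lambda(0;\Sref) = 3$.
The right side of \eqref{eq: original} is $16 s^2 \mu^{-3} \|b\|_2$, whereas that of \eqref{eq: sharp} is at most $2 s^2 \mu^{-3} \|b\|_2$.

\subsection{Beyond Symmetric Positive Definite Matrices}
\label{sec: beyond}

\citet{hegde2026} leave other matrices, in particular semi-definite ones, to future work.
The same argument covers two such cases, as shown in \Cref{app: beyond}.

\begin{proposition}[Other matrices]
\label{prop: beyond}
\leavevmode
\begin{enumerate}
\item[(i)] Let $A \in \mathbb{R}^{d \times d}$, not necessarily symmetric, satisfy $v^\top A v \geq \mu \|v\|_2^2$ for some $\mu > 0$ and all $v$.
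Then \Cref{thm: main} holds with $\mu$ in place of $\lambda_{\min}(A)$.
\item[(ii)] Let $A \neq 0$ be symmetric positive semi-definite, with least non-zero eigenvalue $\mu$ and pseudo-inverse $A^\dagger$.
Let $b_0$ be the orthogonal projection of $b$ onto $\ker A$, and let all $\sigma_i > 0$.
Then
\[
\Big\| A^\dagger b + b_0 \sum_{i=1}^n \frac{1}{h\sigma_i} - f_n^h(0) \Big\|_2 \leq \|A^\dagger b\|_2 \prod_{i=1}^n \frac{h\sigma_i}{\mu + h\sigma_i} .
\]
\end{enumerate}
\end{proposition}

\noindent In case (ii), as $h \to 0$, the estimator tends to the minimum-norm solution with error $O(h^n)$ if the system is consistent, and diverges like $1/h$ otherwise.

\section{Assessment}
\label{sec: assessment}

A fair comparison should include the proofs that can be assembled from classical results, as well as the published one.
We list those known to us in \Cref{sec: baselines} and compare them with ours in \Cref{sec: comparison}.
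Throughout, $s_i := h \sigma_i$.

\subsection{Baselines}
\label{sec: baselines}

Each baseline uses \eqref{eq: lower} or an equivalent spectral bound, together with the following steps:
\begin{itemize}
\item \texttt{Taylor}: The proof of \citet{hegde2026}.
It establishes Lebesgue's lemma, uses the invariance of $\lambda(0;\cdot)$ under scaling, applies Taylor's theorem to each coordinate, and computes and bounds $f^{(n)}$.
\item \texttt{Rolle}: Cauchy's remainder theorem and the formula for $f^{(n)}$ express the $j$th coordinate of the error as $s_1 \cdots s_n [(A + \xi_j I)^{-(n+1)} b]_j$ for some $\xi_j \geq 0$.
Most of the work is inside the remainder theorem, which needs an auxiliary function and $n$ rounds of Rolle's theorem.
\item \texttt{Spectral}: Pass to an orthonormal eigenbasis of $A$, noting that interpolation commutes with this change of basis.
For each eigenvalue $t$, let $p$ interpolate $1/(t+\sigma)$.
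Factorise $1 - (t+\sigma) p(\sigma)$ using its roots $s_i$, and find the constant by setting $\sigma = -t$.
Then bound the scalar errors and recombine them.
\item \texttt{Iterated}: Compute the weights $\ell_i(0)$, and verify by partial fractions that $\sum_i \ell_i(0) f(s_i)$ is the iterate $y_n$ of \eqref{eq: riley}.
Then bound $x - y_n$ one step at a time.
\end{itemize}

\subsection{Comparison}
\label{sec: comparison}

Unlike the first two baselines, our proof uses no calculus, and it gives a smaller bound.
The last two also give \eqref{eq: sharp} and are the nearest competitors, but both derive a formula for the estimator before estimating anything.
Our proof is the final step of \texttt{Iterated} alone, with $s_i - \sigma$ in place of $s_i$ on the right side of \eqref{eq: riley}.
This change adds nothing to the length of that step and makes the preceding ones unnecessary.

Relative to \texttt{Spectral}, we dispense with the reduction to scalars, the factorisation and the recombination.
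No eigenbasis is used implicitly: the proof applies unchanged, with $\mu = 1/2$, to the non-diagonalisable matrix $\left[\begin{smallmatrix} 1 & 1 \\ 0 & 1 \end{smallmatrix}\right]$.
From interpolation theory we use only uniqueness, which is already needed to define the estimator.

\section{Discussion}

The bound of \citet{hegde2026} follows from subtracting two linear equations and taking norms.
The argument depends on $A + \sigma I$ being affine in $\sigma$, so it does not replace their auxiliary propositions on extrapolating general functions.
It also concerns exact arithmetic only.
If each $f(h\sigma_i)$ is computed with an error $e_i$, then the estimator changes by $\sum_i \ell_i(0) e_i$, whose maximum norm is at most $\lambda(0;\Sref) \max_i \|e_i\|_\infty$.
This is their Theorem~2, and it is there that the Lebesgue function is needed.
We have not tested whether balancing that term against \eqref{eq: sharp}, rather than \eqref{eq: original}, gives a better choice of $h$ in practice.

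\begin{thebibliography}{99}

\bibitem[Bach(2021)]{bach2021}
F.~Bach.
On the effectiveness of Richardson extrapolation in data science.
\emph{SIAM Journal on Mathematics of Data Science}, 3(4):1251--1277, 2021. Preprint arXiv:2002.02835.

\bibitem[Brezinski et~al.(1998)]{brezinski1998}
C.~Brezinski, M.~Redivo-Zaglia, G.~Rodriguez, and S.~Seatzu.
Extrapolation techniques for ill-conditioned linear systems.
\emph{Numerische Mathematik}, 81:1--29, 1998.

\bibitem[Brezinski et~al.(2012)]{brezinski2012}
C.~Brezinski, P.~Novati, and M.~Redivo-Zaglia.
A rational Arnoldi approach for ill-conditioned linear systems.
\emph{Journal of Computational and Applied Mathematics}, 236:2063--2077, 2012. Preprint arXiv:1009.5516.

\bibitem[de~Boor(2005)]{deboor2005}
C.~de~Boor.
Divided differences.
\emph{Surveys in Approximation Theory}, 1:46--69, 2005.

\bibitem[Groetsch and King(1979)]{groetsch1979}
C.~W. Groetsch and J.~T. King.
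Extrapolation and the method of regularization for generalized inverses.
\emph{Journal of Approximation Theory}, 25:233--247, 1979.

\bibitem[H\"amarik et~al.(2007)]{hamarik2007}
U.~H\"amarik, R.~Palm, and T.~Raus.
Use of extrapolation in regularization methods.
\emph{Journal of Inverse and Ill-Posed Problems}, 15(3):277--294, 2007.

\bibitem[H\"amarik et~al.(2010)]{hamarik2010}
U.~H\"amarik, R.~Palm, and T.~Raus.
Extrapolation of Tikhonov regularization method.
\emph{Mathematical Modelling and Analysis}, 15(1):55--68, 2010.

\bibitem[Hanke and Groetsch(1998)]{hanke1998}
M.~Hanke and C.~W. Groetsch.
Nonstationary iterated Tikhonov regularization.
\emph{Journal of Optimization Theory and Applications}, 98:37--53, 1998.

\bibitem[Hegde et~al.(2026)]{hegde2026}
D.~Hegde, J.~Cockayne, and C.~J. Oates.
Extrapolating from regularised solutions for solving ill-conditioned linear systems in machine learning.
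\emph{Transactions on Machine Learning Research}, 2026. arXiv:2606.30328.

\bibitem[Kindermann(2026)]{kindermann2026}
S.~Kindermann.
Regularization of linear inverse problems by rational Krylov methods.
arXiv:2601.10389, 2026.

\bibitem[Riley(1955)]{riley1955}
J.~D. Riley.
Solving systems of linear equations with a positive definite, symmetric, but possibly ill-conditioned matrix.
\emph{Mathematical Tables and Other Aids to Computation}, 9:96--101, 1955.

\end{thebibliography}

\appendix

\section*{Appendices}

\section{Proofs}
\label{app: proofs}

\Cref{app: main} proves \Cref{thm: main} using only \eqref{eq: lower} and \Cref{def: estimator}.
\Cref{app: beyond} adapts the argument to prove \Cref{prop: beyond}.

\subsection{Proof of Theorem \ref{thm: main}}
\label{app: main}

\begin{proof}
Put $s_i := h\sigma_i$ and $q_0 := 0$.
For $i = 1, \dots, n$, define a polynomial $q_i$ of degree less than $i$ by
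\begin{align}
(A + s_i I) \, q_i(\sigma) &= b + (s_i - \sigma) \, q_{i-1}(\sigma) . \label{eq: recurrence}
\intertext{By \eqref{eq: f}, for every $\sigma \geq 0$ we also have}
(A + s_i I) \, f(\sigma) &= b + (s_i - \sigma) \, f(\sigma) . \notag
\end{align}
Subtracting and using \eqref{eq: lower} gives $(\mu + s_i) \|f(\sigma) - q_i(\sigma)\|_2 \leq |s_i - \sigma| \, \|f(\sigma) - q_{i-1}(\sigma)\|_2$.
Hence
\begin{align}
\| f(\sigma) - q_n(\sigma) \|_2 \leq \|f(\sigma)\|_2 \prod_{i=1}^n \frac{|s_i - \sigma|}{\mu + s_i} . \label{eq: key}
\end{align}
Taking $\sigma = s_1, \dots, s_n$ shows that $q_n$ interpolates $f$, so $q_n = f_n^h$.
Taking $\sigma = 0$ then gives \eqref{eq: sharp}.

Finally, \eqref{eq: original} follows because $\|\cdot\|_\infty \leq \|\cdot\|_2$, $\|x\|_2 \leq \|b\|_2 / \mu$, $s_i/(\mu + s_i) \leq h\sigma_{\max}/\mu$ and $\lambda(0;\Sref) \geq 0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop: beyond}}
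\label{app: beyond}

\begin{proof}
(i) The hypothesis gives \eqref{eq: lower}, which also makes $A + sI$ invertible for $s \geq 0$.
Nothing else about $A$ was used in \Cref{app: main}.

(ii) The estimator is linear in $b$ and $A^\dagger b_0 = 0$, so it suffices to treat $b \in \operatorname{range} A$ and $b \in \ker A$ separately.
Both subspaces are invariant under $(A + sI)^{-1}$ for $s > 0$.

If $b \in \operatorname{range} A$, set $f(0) := A^\dagger b$.
All the vectors in \Cref{app: main} then lie in $\operatorname{range} A$, where \eqref{eq: lower} holds, and the proof of \eqref{eq: sharp} applies unchanged.

If $b \in \ker A$, then \eqref{eq: key} holds for $\sigma > 0$ with $0$ in place of $\mu$, so again $q_n = f_n^h$.
Each $q_i(0)$ lies in $\ker A$, so \eqref{eq: recurrence} reads $q_i(0) = b/s_i + q_{i-1}(0)$.
Thus $f_n^h(0) = b \sum_{i=1}^n 1/s_i$, as required.
\end{proof}

\end{document}
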